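\documentclass[draftcls,onecolumn,10pt]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amssymb,amsmath,amsfonts}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{{\bf Assumption}}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\bA}{{\bf A}}
\newcommand{\bB}{{\bf B}}
\newcommand{\bD}{{\bf D}}
\newcommand{\bI}{{\bf I}}
\newcommand{\bM}{{\bf M}}
\newcommand{\bQ}{{\bf Q}}
\newcommand{\bR}{{\bf R}}
\newcommand{\bT}{{\bf T}}
\newcommand{\bY}{{\bf Y}}
\newcommand{\bZ}{{\bf Z}}
\newcommand{\by}{{\bf y}}
\newcommand{\bz}{{\bf z}}
\newcommand{\tD}{\widetilde{\bf D}}
\newcommand{\tT}{\widetilde{\bf T}}

\begin{document}

\title{A Short Derivation of the First Three SNR Moments for LMMSE Detectors on Correlated MIMO Channels}
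\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper considers the Signal-to-Noise Ratio (SNR) delivered by the Linear
Minimum Mean-Square Error receiver on a Rayleigh fading channel with $N$
correlated receive antennas and $K$ interferers. Kammoun, Kharouf, Hachem and
Najim obtained closed-form large-system approximations of its mean, variance
and third central moment. We give a short, self-contained proof of their
theorem. The noise variance is fixed and positive, and the norm of the
correlation matrix, the powers and the ratio $N/K$ are bounded. Under these
conditions, the three normalized moments are approximated with an error
$\cO(1/K)$. A single Gaussian integration by parts yields a scalar identity,
and the three formulas are read from this identity and its first two
derivatives at one point. Apart from Cauchy's estimate, the only other tool is
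the Poincar\'e--Nash inequality. No theorem of random matrix theory is assumed.
\end{abstract}

{\bf Index Terms:} Large random matrices, correlated channels, minimum mean
square error, Multiple-Input Multiple-Output (MIMO) systems, Signal-to-Noise
Ratio (SNR), asymptotic moments.

\section{Introduction}

Linear receivers are attractive in Multiple-Input Multiple-Output (MIMO)
systems because of their low cost, and the Linear Minimum Mean-Square Error
(LMMSE) receiver achieves the largest output Signal-to-Noise Ratio (SNR) among
them. On a fading channel this SNR is random, and its law governs the Bit Error
Rate (BER) and the outage probability. In large systems the SNR is close to a
deterministic value \cite{tsehanly} and has Gaussian fluctuations
\cite{tsezeitouni,clt}. With few antennas its skewness matters, which led Li,
Paul, Narasimhan and Cioffi \cite{li} to fit a generalized Gamma law to its
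first three moments.

For Rayleigh channels with receive correlation and unequal powers, these
moments are given by Theorem~1 of Kammoun, Kharouf, Hachem and Najim
\cite{kkhn}. Their proof takes the first two moments from \cite{clt}. For the
third one, it carries out an entrywise expansion of a product of three
resolvents. This expansion uses the approximation rules for one and two
resolvents from \cite{hklnp}, additional variance estimates, and the
concentration of the spectral measure \cite{gz}.

Another way to reach powers of a resolvent is to perturb the matrix and to
differentiate a first-order approximation. This well-known device appears for
uncorrelated channels in \cite{kcm} and for correlated ones in \cite{wagner}.
The work closest to ours is that of Moustakas and Kazakopoulos \cite{mk}, who
approximate the density of the SNR. They use the same perturbation as we do,
and their Corollary~1 contains the corresponding fixed-point equation, which is
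that of Mar\v{c}enko and Pastur \cite{mp,sb}. Their analysis takes the
first-order convergence from earlier work and relies on a central limit theorem
that it does not formally prove. In general, this route starts from a
deterministic equivalent theorem for a whole family of perturbed matrices, and
that theorem carries most of the work.

In this article, we prove all three statements of \cite[Theorem~1]{kkhn} from
first principles, under the boundedness assumptions of
Section~\ref{sec:assumptions}. The proof rests on two observations.
\begin{enumerate}
\item One can differentiate the \emph{finite-dimensional identity} produced by
an integration by parts, error term included, instead of a deterministic
equivalent. The error term is holomorphic and small, so its derivatives are
small as well. The perturbed equation is never solved, and no approximation
rule for products of resolvents is needed.
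\item The fixed-point equation then has to be examined only for the unperturbed
matrix, where it is real and scalar. There, one elementary inequality gives
uniqueness, stability and a lower bound on the denominators of the final
formulas.
\end{enumerate}
The remaining ingredients are borrowed. The conditioning on the interferers is
that of \cite{kkhn}. The joint use of integration by parts and of the
Poincar\'e--Nash inequality is Pastur's method \cite{pastur}, and our one
integration by parts is the first-order computation of \cite{hklnp}, performed
with a complex shift.

{\it Paper organization}

Section~\ref{sec:model} describes the channel and the SNR, and
Section~\ref{sec:ber} recalls how the moments are used. The theorem is stated
in Section~\ref{sec:moments} and proved in Appendix~\ref{app:theorem}. The
fixed-point inequality is proved in Appendix~\ref{app:fixed}.

\section{System Model and SNR expression}\label{sec:model}

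A receiver with $N$ antennas observes $K+1$ users through
$$
{\bf r}=\frac{1}{\sqrt K}\boldsymbol{\Psi}^{\frac12}{\bf W}{\bf P}^{\frac12}{\bf s}+{\bf n}.
$$
Here $\boldsymbol{\Psi}$ is the Hermitian nonnegative receive correlation
matrix, and ${\bf P}=\mathrm{diag}(p_0,\dots,p_K)$ contains the powers, with
$p_0>0$. The $N\times(K+1)$ matrix ${\bf W}$ has independent standard circular
complex Gaussian entries. The symbols ${\bf s}$ and the noise ${\bf n}$ are
centered and independent, with covariances $\bI_{K+1}$ and $\rho\bI_N$, where
$\rho>0$ is fixed.

Let $\bD=\mathrm{diag}(d_1,\dots,d_N)$ contain the eigenvalues of
$\boldsymbol{\Psi}$, and let
$\tD=\mathrm{diag}(\tilde d_1,\dots,\tilde d_K)$ with $\tilde d_j=p_j$. In an
eigenbasis of $\boldsymbol{\Psi}$, the SNR of user $0$ after LMMSE filtering
takes the usual form (see \cite[Section~II]{kkhn})
\begin{equation}\label{eq:snr}
\beta_K=\frac{p_0}{K}\,\bz^*\bD^{\frac12}
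\left(\rho\bI_N+\frac1K\bD^{\frac12}\bZ\tD\bZ^*\bD^{\frac12}\right)^{-1}
\bD^{\frac12}\bz ,
\end{equation}
where the $N\times1$ vector $\bz$ and the $N\times K$ matrix $\bZ$ are
independent and have independent standard complex Gaussian entries. Only
\eqref{eq:snr} is used below.

\section{Bit Error Rate and outage probability approximations}\label{sec:ber}

The method of \cite{li,kkhn} replaces the law of $\beta_K$ by a generalized
Gamma law, whose mean, variance and third central moment have the form
$\alpha\sigma$, $\alpha\sigma^2$ and $(\xi+1)\alpha\sigma^3$. The parameters
are fixed by equating these three numbers with
$$
p_0\,\frac{\delta}{\rho},\qquad p_0^2\,\frac{\Omega_K^2}{K},\qquad
p_0^3\,\frac{\nu_K}{K^2},
$$
where $\delta$, $\Omega_K$ and $\nu_K$ are defined in the next section. The BER
and the outage probability are then evaluated from the moment generating
function of the fitted law. The quality of this fit is examined numerically in
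\cite{kkhn}. Our results concern only the moments.

\section{Asymptotic moments}\label{sec:moments}

\subsection{Assumptions}\label{sec:assumptions}

We write $\|\cdot\|$ for the spectral norm. The dimension $N$ and the matrices
$\bD$ and $\tD$ may depend on $K$, subject to the following conditions.

\begin{assumption}\label{ass:bounded}
There are finite constants $c$, $d_{\max}$ and $\tilde d_{\max}$, independent
of $K$, such that
$$
N\le cK,\qquad \|\bD\|\le d_{\max},\qquad \|\tD\|\le\tilde d_{\max}.
$$
\end{assumption}

\begin{assumption}\label{ass:nonzero}
Neither $\bD$ nor $\tD$ is the zero matrix.
\end{assumption}

Throughout, the constants denoted by $C$ and those implied by $\cO(\cdot)$
depend only on $\rho$, $c$, $d_{\max}$ and $\tilde d_{\max}$.

\subsection{Asymptotic moments computation}

The deterministic approximations are built from the system
\begin{equation}\label{eq:system}
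\delta=\frac1K\Tr\bD\bT,\qquad \tilde\delta=\frac1K\Tr\tD\tT,
\qquad\text{where}\quad
\bT=\Big(\bI+\frac{\tilde\delta}{\rho}\bD\Big)^{-1},\quad
\tT=\Big(\bI+\frac{\delta}{\rho}\tD\Big)^{-1},
\end{equation}
and from $\gamma=\frac1K\Tr\bD^2\bT^2$ and
$\tilde\gamma=\frac1K\Tr\tD^2\tT^2$. In terms of the functions
$$
g(w)=\frac1K\Tr\bD(\rho\bI+w\bD)^{-1},\qquad
h(x)=\frac1K\Tr\tD(\bI+x\tD)^{-1},
$$
the system reads $\delta/\rho=g(\tilde\delta)$ and $\tilde\delta=h(\delta/\rho)$.

\begin{proposition}\label{prop:fixed}
Under Assumptions \ref{ass:bounded} and \ref{ass:nonzero}, the system
\eqref{eq:system} has exactly one solution with $\delta>0$ and
$\tilde\delta>0$. Moreover, with
$\theta=d_{\max}\tilde d_{\max}/(\rho+d_{\max}\tilde d_{\max})<1$,
\begin{equation}\label{eq:stability}
\gamma\tilde\gamma\le\theta\rho^2
\qquad\text{and}\qquad
\left|x-\frac{\delta}{\rho}\right|\le\frac{|x-g(h(x))|}{1-\theta}
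\quad\text{for all } x\ge0 .
\end{equation}
\end{proposition}

Existence and uniqueness are known \cite{hklnp}. They are proved again, along
with \eqref{eq:stability}, in Appendix~\ref{app:fixed}. We may now define
$$
\Omega_K^2=\frac{\gamma}{\rho^2}
\left(\frac{\gamma\tilde\gamma}{\rho^2-\gamma\tilde\gamma}+1\right)
=\frac{\gamma}{\rho^2-\gamma\tilde\gamma},
\qquad
\nu_K=\frac{2\rho^3}{K(\rho^2-\gamma\tilde\gamma)^3}
\left[\Tr\bD^3\bT^3-\frac{\gamma^3}{\rho^3}\Tr\tD^3\tT^3\right].
$$

\begin{theorem}\label{th:main}
Let $\beta_K$ be given by \eqref{eq:snr}, and let Assumptions
\ref{ass:bounded} and \ref{ass:nonzero} hold. Then $\delta/\rho$, $\Omega_K$
and $\nu_K$ are $\cO(1)$, and the following estimates hold.
\begin{enumerate}
\item First moment:
$$
\E\left(\frac{\beta_K}{p_0}\right)=\frac{\delta}{\rho}+\cO(K^{-1}).
$$
\item Second moment:
$$
K\,\E\left(\frac{\beta_K}{p_0}-\E\frac{\beta_K}{p_0}\right)^2=\Omega_K^2+\cO(K^{-1}).
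$$
\item Third moment:
$$
K^2\,\E\left(\frac{\beta_K}{p_0}-\E\frac{\beta_K}{p_0}\right)^3=\nu_K+\cO(K^{-1}).
$$
\end{enumerate}
\end{theorem}

\begin{remark}
Letting $K\to\infty$ gives \cite[Theorem~1]{kkhn} in full. That theorem also
assumes that $N/K$, $\frac1K\Tr\bD$ and $\frac1K\Tr\tD$ stay away from zero,
which is not needed here. The rate $\cO(K^{-1})$ in the third item already
appears in the proof given in \cite{kkhn}.
\end{remark}

\appendices

\section{Proof of Theorem \ref{th:main}}\label{app:theorem}

\subsection{Notations}\label{app:notations}

We write $\mathring X=X-\E X$ and $\var X=\E|\mathring X|^2$, and we denote the
Frobenius norm by $\|\cdot\|_F$.

An index $i$ with $d_i=0$ contributes neither to \eqref{eq:snr} nor to any
trace in Section~\ref{sec:moments}. We delete such indices, which preserves the
assumptions, and set
$$
\bA=\rho\bD^{-1}=\mathrm{diag}(a_1,\dots,a_N),\qquad
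\bY=[\by_1,\dots,\by_K]=\frac{1}{\sqrt K}\bZ\tD^{\frac12},\qquad
\bM=\bA+\bY\bY^* .
$$
With $a=\rho/d_{\max}$, we have $\bM\ge\bA\ge a\bI$. No upper bound on $\bA$
will be used. In these notations, $K\beta_K/p_0=\bz^*\bM^{-1}\bz$ and
$$
g(w)=\frac1K\sum_{i=1}^N\frac1{a_i+w},\qquad
h(x)=\frac1K\sum_{j=1}^K b_j(x),\qquad\text{where}\quad
b_j(x)=\frac{\tilde d_j}{1+\tilde d_jx}.
$$
The functions $g$, $h$ and their first three derivatives are bounded by $C$ on
$[0,\infty)$. For a positive solution of \eqref{eq:system}, let
$g_k=g^{(k)}(\tilde\delta)$ and $h_k=h^{(k)}(\delta/\rho)$. Since
$(a_i+\tilde\delta)^{-1}=[\bD\bT]_{ii}/\rho$ and
$b_j(\delta/\rho)=[\tD\tT]_{jj}$,
\begin{equation}\label{eq:dictionary}
g_1=-\frac{\gamma}{\rho^2},\qquad
g_2=\frac{2}{K\rho^3}\Tr\bD^3\bT^3,\qquad
h_1=-\tilde\gamma,\qquad
h_2=\frac2K\Tr\tD^3\tT^3 .
\end{equation}
Finally, for complex $s$ with $|s|<a$, let
$$
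\bQ=\bQ(s)=(\bM+s\bI)^{-1},\qquad m=m(s)=\frac1K\E\Tr\bQ(s).
$$
As $\|\bQ(s)\|\le(a-|s|)^{-1}$, the function $m$ is holomorphic and can be
differentiated under the expectation.

\subsection{Mathematical Tools}

Let $F$ be a $\mathcal C^1$ function such that $F$ and its first derivatives
grow at most polynomially. We use two classical properties of the Gaussian law
(see \cite{pastur} or \cite[Section~III-B]{hklnp}).

\subsubsection{Integration by parts formula}
\begin{equation}\label{eq:ibp}
\E\left[Y_{ij}F(\bY)\right]=\frac{\tilde d_j}{K}\,
\E\left[\frac{\partial F(\bY)}{\partial\overline{Y_{ij}}}\right].
\end{equation}

\subsubsection{Poincar\'e--Nash inequality}
If $F$ is real and the gradient is taken with respect to the real and imaginary
parts of the entries of $\bZ$, then
\begin{equation}\label{eq:poincare}
\var F(\bZ)\le\tfrac12\,\E\|\nabla F(\bZ)\|^2 .
\end{equation}

\subsection{End of proof of Theorem \ref{th:main}}

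{\bf Step 1: Traces have bounded variance.}
Let $|s|\le a/2$. Every eigenvalue $\lambda$ of $\bM$ satisfies
$|\lambda+s|\ge\lambda/2\ge a/2$. Since $\bY\bY^*\le\bM$, we get
$\|\bQ\bY\|^2\le\|\bQ\bM\bQ^*\|\le4/a$, and the same bound holds for
$\|\bY^*\bQ\|^2$. Hence
\begin{equation}\label{eq:norms}
\|\bQ\|\le C,\qquad \|\bQ\bY\|_F+\|\bY^*\bQ\|_F\le C\sqrt K .
\end{equation}
For $k=1,2$, the differential of $\Tr\bQ^k$ with respect to the channel
therefore satisfies
$$
\left|\mathrm{d}\Tr\bQ^k\right|
=k\left|\Tr\bQ^{k+1}\left(\mathrm{d}\bY\,\bY^*+\bY\,\mathrm{d}\bY^*\right)\right|
\le C\sqrt K\,\|\mathrm{d}\bY\|_F\le C\|\mathrm{d}\bZ\|_F .
$$
Applying \eqref{eq:poincare} to the real and imaginary parts gives
\begin{equation}\label{eq:variance}
\var\Tr\bQ(s)^k\le C\qquad(k=1,2,\ \ |s|\le a/2).
\end{equation}

{\bf Step 2: The moments are derivatives of $m$.}
Let $V=\bz^*\bM^{-1}\bz$ and $\tau_k=\Tr\bM^{-k}$. Given $\bZ$, the variable
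$V$ is a sum of independent exponential variables whose means are the
eigenvalues of $\bM^{-1}$. Its conditional mean, variance and third central
moment are thus $\tau_1$, $\tau_2$ and $2\tau_3$. Expanding the powers of
$\mathring V=(V-\tau_1)+\mathring\tau_1$, we obtain
$$
\E V=\E\tau_1,\qquad
\E\mathring V^2=\E\tau_2+\var\tau_1,\qquad
\E\mathring V^3=2\E\tau_3+3\cov(\tau_1,\tau_2)+\cov(\tau_1,\mathring\tau_1^2).
$$
By \eqref{eq:variance} at $s=0$, the variances of $\tau_1$ and $\tau_2$ are
bounded. So is that of $\mathring\tau_1^2$, by \eqref{eq:poincare}, because
$\|\nabla\mathring\tau_1^2\|\le C|\mathring\tau_1|$. The variance and the two
covariances in the last display are therefore $\cO(1)$. Since
$m^{(k)}(0)=(-1)^k\,k!\,\E\tau_{k+1}/K$,
\begin{equation}\label{eq:moments}
\frac{\E V}{K}=m(0),\qquad
\frac{\E\mathring V^2}{K}=-m'(0)+\cO(K^{-1}),\qquad
\frac{\E\mathring V^3}{K}=m''(0)+\cO(K^{-1}).
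\end{equation}
As $V=K\beta_K/p_0$, the left-hand sides are the three quantities in the
theorem.

{\bf Step 3: One identity for $m$.}
For $|s|<a$ we have $\re m\ge0$, so that $\re b_j(m)\ge0$ and
$|b_j(m)|\le\tilde d_{\max}$. Consequently, the matrices
$$
\bB=\mathrm{diag}\big(b_1(m),\dots,b_K(m)\big),\qquad
\bR=\big(\bA+(s+h(m))\bI\big)^{-1}
$$
are well defined and holomorphic in $s$. From now on let $|s|\le a/2$, so that
their norms are at most $C$.

Apply \eqref{eq:ibp} to $F=Q_{ki}\overline{Y_{\ell j}}$, use
$\partial Q_{ki}/\partial\overline{Y_{ij}}=-[\bQ\by_j]_kQ_{ii}$, and sum over
$i$. The result is the $(k,\ell)$ entry of
$$
\E\left[\bQ\by_j\by_j^*\right]
=\frac{\tilde d_j}{K}\,\E\left[\bQ-(\Tr\bQ)\,\bQ\by_j\by_j^*\right].
$$
Write $\frac1K\Tr\bQ=m+\eta$, move the term containing $m$ to the left, divide
by $1+\tilde d_jm$ and sum over $j$:
$$
\E\left[\bQ\bY\bY^*\right]=h(m)\,\E\bQ-\E\left[\eta\,\bQ\bY\bB\bY^*\right].
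$$
Since $\bQ\bY\bY^*=\bI-\bQ(\bA+s\bI)$, this says that
$\E\bQ=\bR+\E[\eta\,\bQ\bY\bB\bY^*]\bR$. Taking traces yields the exact
identity
\begin{equation}\label{eq:identity}
m(s)=g\big(s+h(m(s))\big)+\varepsilon(s),\qquad
\varepsilon(s)=\frac1K\E\left[\eta\Tr\left(\bQ\bY\bB\bY^*\bR\right)\right].
\end{equation}
By \eqref{eq:norms}, the last trace has modulus at most $C\sqrt K\|\bY\|_F$.
Moreover, $\E\|\bY\|_F^2\le CK$, and $\E|\eta|^2\le CK^{-2}$ by
\eqref{eq:variance}. The Cauchy--Schwarz inequality gives
$|\varepsilon(s)|\le C/K$.

Thus $m$ and $K\varepsilon$ are holomorphic for $|s|<a$ and bounded by $C$ for
$|s|\le a/2$. By Cauchy's estimate,
\begin{equation}\label{eq:cauchy}
m^{(k)}(0)=\cO(1),\qquad \varepsilon^{(k)}(0)=\cO(K^{-1})\qquad(k=0,1,2).
\end{equation}

{\bf Step 4: Differentiation at $s=0$.}
Let $m_k=m^{(k)}(0)$. At $s=0$, identity \eqref{eq:identity} reads
$m_0-g(h(m_0))=\cO(K^{-1})$, so \eqref{eq:stability} gives
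$$
m_0=\frac{\delta}{\rho}+\cO(K^{-1}).
$$
It follows that $h^{(k)}(m_0)=h_k+\cO(K^{-1})$ and
$g^{(k)}(h(m_0))=g_k+\cO(K^{-1})$ for $k=1,2$. Differentiating
\eqref{eq:identity} once and twice at $s=0$ and using \eqref{eq:cauchy}, we
find
\begin{align*}
m_1&=g_1(1+h_1m_1)+\cO(K^{-1}),\\
m_2&=g_2(1+h_1m_1)^2+g_1\left(h_2m_1^2+h_1m_2\right)+\cO(K^{-1}).
\end{align*}
Let $\Delta=1-g_1h_1=1-\gamma\tilde\gamma/\rho^2$, which is at least $1-\theta$
by \eqref{eq:stability}. The first equation gives $m_1=g_1/\Delta+\cO(K^{-1})$,
and hence $1+h_1m_1=1/\Delta+\cO(K^{-1})$. The second one then gives
$m_2=(g_2+g_1^3h_2)/\Delta^3+\cO(K^{-1})$. By \eqref{eq:dictionary},
$$
-\frac{g_1}{\Delta}=\Omega_K^2,\qquad\frac{g_2+g_1^3h_2}{\Delta^3}=\nu_K .
$$
Together with \eqref{eq:moments}, this proves the three estimates. The
quantities $\delta/\rho$, $\Omega_K^2$ and $\nu_K$ are $\cO(1)$ because $m_0$,
$m_1$ and $m_2$ are. \hfill$\blacksquare$

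\section{Proof of Proposition \ref{prop:fixed}}\label{app:fixed}

We keep the notations of Appendix~\ref{app:notations}. The positive solutions
of \eqref{eq:system} correspond to the positive fixed points
$x_0=\delta/\rho$ of $\varphi=g\circ h$. This function is continuous, positive
and bounded on $[0,\infty)$, so it has a fixed point $x_0>0$. For $x\ge0$ with
$x\ne x_0$,
$$
\frac{\varphi(x)-\varphi(x_0)}{x-x_0}
=\left(\frac1K\sum_{j=1}^Kb_j(x)b_j(x_0)\right)
\left(\frac1K\sum_{i=1}^N\frac{1}{(a_i+h(x))(a_i+h(x_0))}\right).
$$
The first factor is at most $h(x)/x_0$, because $b_j(x_0)\le1/x_0$. The second
is at most $\varphi(x_0)/(a+h(x))$, and $\varphi(x_0)=x_0$. Therefore
$$
0\le\frac{\varphi(x)-x_0}{x-x_0}\le\frac{h(x)}{a+h(x)}
\le\frac{\tilde d_{\max}}{a+\tilde d_{\max}}=\theta .
$$
This gives $|x-\varphi(x)|\ge(1-\theta)|x-x_0|$, which is the second inequality
in \eqref{eq:stability} and shows that the fixed point is unique. Letting
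$x\to x_0$ gives $\gamma\tilde\gamma/\rho^2=g_1h_1=\varphi'(x_0)\le\theta$.
\hfill$\blacksquare$

\begin{thebibliography}{99}

\bibitem{tsehanly}
D.~N.~C. Tse and S.~V. Hanly, ``Linear multiuser receivers: Effective
interference, effective bandwidth and user capacity,'' \emph{IEEE Trans. Inf.
Theory}, vol.~45, no.~2, pp.~641--657, 1999.

\bibitem{tsezeitouni}
D.~N.~C. Tse and O.~Zeitouni, ``Linear multiuser receivers in random
environments,'' \emph{IEEE Trans. Inf. Theory}, vol.~46, no.~1, pp.~171--188,
2000.

\bibitem{clt}
A.~Kammoun, M.~Kharouf, W.~Hachem, and J.~Najim, ``A central limit theorem for
the SINR at the LMMSE estimator output for large dimensional signals,''
arXiv:0810.1808, 2008.

\bibitem{li}
P.~Li, D.~Paul, R.~Narasimhan, and J.~Cioffi, ``On the distribution of SINR for
the MMSE MIMO receiver and performance analysis,'' \emph{IEEE Trans. Inf.
Theory}, vol.~52, no.~1, pp.~271--286, 2006.

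\bibitem{kkhn}
A.~Kammoun, M.~Kharouf, W.~Hachem, and J.~Najim, ``BER and outage probability
approximations for LMMSE detectors on correlated MIMO channels,''
arXiv:0810.2924, 2008.

\bibitem{hklnp}
W.~Hachem, O.~Khorunzhiy, Ph.~Loubaton, J.~Najim, and L.~Pastur, ``A new
approach for capacity analysis of large dimensional multi-antenna channels,''
arXiv:cs/0612076, 2006.

\bibitem{gz}
A.~Guionnet and O.~Zeitouni, ``Concentration of the spectral measure for large
matrices,'' \emph{Electron. Commun. Probab.}, vol.~5, pp.~119--136, 2000.

\bibitem{kcm}
K.~R. Kumar, G.~Caire, and A.~L. Moustakas, ``Asymptotic performance of linear
receivers in MIMO fading channels,'' arXiv:0810.0883, 2008.

\bibitem{wagner}
S.~Wagner, R.~Couillet, M.~Debbah, and D.~T.~M. Slock, ``Large system analysis
of linear precoding in correlated MISO broadcast channels under limited
feedback,'' arXiv:0906.3682, 2009.

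\bibitem{mk}
A.~L. Moustakas and P.~Kazakopoulos, ``SINR statistics of correlated MIMO
linear receivers,'' arXiv:1209.3047, 2012.

\bibitem{mp}
V.~A. Mar\v{c}enko and L.~A. Pastur, ``Distribution of eigenvalues for some
sets of random matrices,'' \emph{Math. USSR-Sbornik}, vol.~1, no.~4,
pp.~457--483, 1967.

\bibitem{sb}
J.~W. Silverstein and Z.~D. Bai, ``On the empirical distribution of eigenvalues
of a class of large dimensional random matrices,'' \emph{J. Multivariate
Anal.}, vol.~54, no.~2, pp.~175--192, 1995.

\bibitem{pastur}
L.~A. Pastur, ``A simple approach to the global regime of Gaussian ensembles of
random matrices,'' \emph{Ukra\"in. Mat. Zh.}, vol.~57, no.~6, pp.~790--817,
2005.

\end{thebibliography}

\end{document}
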